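# On Averaging Out Samples to Simplify the Loss Bound for Generalized Bags

Claude

*Autonomous unpublished manuscript*

**Abstract**

In learning from label proportions (LLP), a predictor for individual instances is trained on labels aggregated over bags. Saket, Raghuveer and Ravindran (2022) proved that, on a sample of isotropic *generalized bags*, the bag-level squared loss approximates the instance-level loss for all labelings and predictors at once. The hard step is a singular value estimate, which they quote and which rests on the matrix Bernstein inequality. We prove their whole guarantee from first principles, including this estimate with its optimal constant in the exponent. The one idea needed is that, in a product of independent random matrices, each matrix can be averaged out just before its first occurrence and just after its last. Multiplying operator norms then reduces the problem to coin tossing.

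## 1 INTRODUCTION

An LLP learner sees subsets, or *bags*, of $n$ instances and is told how often each label occurs in each bag. Its task is to predict the labels of single instances. A good fit on the bags need not achieve this, because errors within a bag can cancel.

Saket et al. (2022) prevent such cancellation by taking random linear combinations of bags from $k$ distributions, with weights obtained from a semidefinite program (SDP). Their main result, assembled in their Sections 4 and 5, is as follows. If the SDP is feasible with value $\mathsf{opt}$, then $O(\mathsf{opt}\cdot k^2n\log n/\delta^2)$ combinations suffice for the square roots of the two losses to agree within a factor $1\pm\delta$, with probability at least $1-n^{-3}$.

The difficulty lies in their Theorem 4.2, taken from Vershynin (2012, Theorem 5.41), which says that a tall matrix with independent, bounded, isotropic rows is well conditioned. This note contributes the following.

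**A Direct Proof of the Singular Value Bound:** We prove that theorem for its full range of parameters, from one short lemma and the scalar Chernoff calculation. Its failure probability $2n\exp(-ct^2)$ is obtained with $c=1$, which is best possible (Section 4).

**A Self-Contained Guarantee for LLP:** We deduce the sample bound for the original algorithm, with explicit constants. No lemma of the source paper and no concentration theorem is assumed (Section 5).

## 2 PREVIOUS WORK

Rudelson (1999) bounded the deviation of an isotropic sample covariance using the noncommutative Khintchine inequality. Ahlswede and Winter (2002) introduced the trace exponential method, which Oliveira (2010) and Tropp (2012) refined. Tropp (2026) gives a recent survey. The standard routes to the singular value bound need one of the following.

*Inequalities for the matrix exponential.* Ahlswede and Winter (2002) and Oliveira (2010) use the Golden–Thompson inequality. Its usual proof combines an iterated trace inequality with the Lie–Trotter formula. Tropp (2012) uses Lieb's concavity theorem.

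*Exchangeable pairs.* Mackey et al. (2014) avoid both results. They construct a matrix Stein pair, derive a mean value trace inequality from the generalized Klein inequality, bound a conditional variance, and integrate a differential inequality.

*Symmetrization.* Tropp (2015) gives an elementary bound on the expected norm. It passes through a trace version of the AM–GM inequality, a Khintchine inequality and a reduction to random signs. Tail bounds require a further argument.

Three other works are closest to ours. Boedihardjo (2015) showed that the expected trace moments of a sum of independent positive semidefinite (psd) matrices, with given norm bounds and norms of expectations, are maximized by scalar multiples of the identity. Inequality (3) below is a case of his theorem, and we reprove it. Bandeira et al. (2026) derive matrix concentration by passing to equivalent operators on Fock spaces and splitting these into creation and annihilation parts. We share the operator viewpoint but need neither construction. Mingo and Speicher (2012) bound sums indexed by graphs by rewriting them as products of operators, an idea that suggested our lemma.

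Comparison with Bernoulli variables and reflection for the lower tail are classical (Hoeffding, 1963). Applying Markov's inequality to a trace exponential is due to Ahlswede and Winter (2002), and the value $c=1$ also follows from the known matrix Chernoff bounds.

Our contribution is therefore the proof, and we claim no priority for the inequalities. In contrast to the three routes above, it handles noncommutativity using only $\|TT'\|\le\|T\|\|T'\|$ and $\|T^*\|=\|T\|$.

## 3 GENERALIZED BAGS

Index the instances by $[n]$. Let the rows of $\mathbf Y,\widehat{\mathbf Y}\in\mathbb R^{n\times L}$ be their true and predicted label vectors. A bag $B\subseteq[n]$ has indicator vector $\mathbb 1_B$ and label histogram $\mathbf Y^{\mathsf T}\mathbb 1_B$.

Given bags $B_1,\dots,B_k$, let $\mathbf C$ be the $n\times k$ matrix with columns $\mathbb 1_{B_j}$. For weights $\mathbf w\in\mathbb R^k$, the *generalized bag* $\sum_jw_jB_j$ has *characteristic vector*
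$$\mathbf Z=\mathbf C\mathbf w.$$
Its histogram $\mathbf Y^{\mathsf T}\mathbf Z$ is a linear combination of observed histograms, so the learner can compute it. A random vector $\mathbf Z$ is *isotropic* if $\mathbb E[\mathbf Z\mathbf Z^{\mathsf T}]=\mathbf I$.

Throughout, $\|\cdot\|$ denotes the operator norm on matrices and operators, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the psd order.

## 4 LOSS BOUNDS

Take $m$ generalized bags with characteristic vectors $\mathbf Z_1,\dots,\mathbf Z_m$, and let $\mathbf A$ be the matrix with rows $\mathbf Z_i^{\mathsf T}/\sqrt m$. The instance-level and bag-level losses are
$$\mathsf L_{\mathsf{rse}}=\|\mathbf Y-\widehat{\mathbf Y}\|_F^2,\qquad 
\mathsf L_{\mathsf{bse}}=\frac1m\sum_{i=1}^m\|(\mathbf Y-\widehat{\mathbf Y})^{\mathsf T}\mathbf Z_i\|_2^2=\|\mathbf A(\mathbf Y-\widehat{\mathbf Y})\|_F^2 .$$
(Saket et al. first write the sum with the factor $1/\sqrt m$. Their bounds use the matrix expression, which corresponds to $1/m$.) Let $\sigma_{\min}(\mathbf A)$ and $\sigma_{\max}(\mathbf A)$ be the extreme values of $\|\mathbf A\mathbf x\|_2$ over unit vectors $\mathbf x$.

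**Lemma 4.1.** *For all $\mathbf Y,\widehat{\mathbf Y}$, we have $\sigma_{\min}(\mathbf A)^2\,\mathsf L_{\mathsf{rse}}\le\mathsf L_{\mathsf{bse}}\le\sigma_{\max}(\mathbf A)^2\,\mathsf L_{\mathsf{rse}}$.*

*Proof.* Sum $\sigma_{\min}^2\|\mathbf x\|_2^2\le\|\mathbf A\mathbf x\|_2^2\le\sigma_{\max}^2\|\mathbf x\|_2^2$ over the columns $\mathbf x$ of $\mathbf Y-\widehat{\mathbf Y}$. □

**Conditioning of the Sampled Matrix.** It remains to control the singular values.

**Theorem 4.2.** *Let $\mathbf Z_1,\dots,\mathbf Z_m\in\mathbb R^n$ be independent and isotropic, with $\|\mathbf Z_i\|_2^2\le d$ almost surely. For every $t\ge0$, with probability at least $1-2ne^{-t^2}$,*
$$1-t\sqrt{d/m}\ \le\ \sigma_{\min}(\mathbf A)\ \le\ \sigma_{\max}(\mathbf A)\ \le\ 1+t\sqrt{d/m}.$$

A monomial in independent Bernoulli($p$) variables has mean $p^r$, where $r$ is the number of distinct variables in it. The next lemma shows that matrices obey the same bound, in whatever order they are multiplied.

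**Lemma 4.3.** *Let $p\in[0,1]$, and let $\mathbf X_1,\dots,\mathbf X_m$ be independent random symmetric $n\times n$ matrices with $\mathbf 0\preceq\mathbf X_i\preceq\mathbf I$ and $\mathbb E\mathbf X_i=p\mathbf I$. If the indices $i_1,\dots,i_q$ take exactly $r\ge1$ distinct values, then*
$$\big\|\mathbb E[\mathbf X_{i_1}\cdots\mathbf X_{i_q}]\big\|\le p^r .$$

*Proof.* Consider the square-integrable $\mathbb R^n$-valued functions of $(\mathbf X_1,\dots,\mathbf X_m)$, with inner product $\langle f,g\rangle=\mathbb E[f^{\mathsf T}g]$. On this space, let $X_i$ be multiplication by $\mathbf X_i$. It is self-adjoint, and $\|X_i\|\le1$. Let $P_i$ average over the $i$th variable with the others held fixed. It is an orthogonal projection that fixes constant functions. By independence, it commutes with $X_j$ and $P_j$ for $j\ne i$.

Since $P_if$ does not depend on the $i$th variable, $P_iX_iP_i=pP_i$. Since $\mathbf X_i^2\preceq\mathbf X_i$, also
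$$\|X_iP_if\|^2\le\langle P_if,X_iP_if\rangle=p\|P_if\|^2\le p\|f\|^2 .$$
As $P_iX_i$ is the adjoint of $X_iP_i$, we have
$$\|P_iX_iP_i\|\le p,\qquad \|P_iX_i\|=\|X_iP_i\|\le\sqrt p. \tag{1}$$

For unit vectors $\mathbf x,\mathbf y\in\mathbb R^n$, regarded as constant functions,
$$\mathbf x^{\mathsf T}\,\mathbb E[\mathbf X_{i_1}\cdots\mathbf X_{i_q}]\,\mathbf y=\langle\mathbf x,X_{i_1}\cdots X_{i_q}\mathbf y\rangle. \tag{2}$$
For each index $i$ that occurs, insert $P_i$ immediately to the left of the leftmost $X_i$ and immediately to the right of the rightmost $X_i$. This leaves (2) unchanged: each inserted projection commutes outward to its end of the product, where $\mathbf x$ or $\mathbf y$ absorbs it.

Now multiply the norms of the factors, using (1). An index that occurs once contributes $\|P_iX_iP_i\|\le p$. An index that occurs more often contributes at most $\sqrt p$ at each of its two outer occurrences and at most $1$ at the others. Hence (2) is at most $p^r$ in absolute value. □

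For example, the insertion turns $X_1X_2X_1X_3X_2X_1$ into
$$(P_1X_1)\,(P_2X_2)\,X_1\,(P_3X_3P_3)\,(X_2P_2)\,(X_1P_1),$$
whose norm is at most $\sqrt p\cdot\sqrt p\cdot1\cdot p\cdot\sqrt p\cdot\sqrt p=p^3$.

*Proof of Theorem 4.2.* Put $\mathbf X_i=\mathbf Z_i\mathbf Z_i^{\mathsf T}/d$ and $p=1/d$, noting that $d\ge\mathbb E\|\mathbf Z_i\|_2^2=n\ge1$. These satisfy the hypotheses of Lemma 4.3. Let $\mathbf S=\sum_i\mathbf X_i$, and let $\xi=\sum_i\xi_i$ be a sum of $m$ independent Bernoulli($p$) variables. Expanding the $q$th power and applying the lemma to each term gives
$$\mathbb E\operatorname{tr}\mathbf S^q\le n\sum_{i_1,\dots,i_q}\mathbb E[\xi_{i_1}\cdots\xi_{i_q}]=n\,\mathbb E\xi^q\qquad(q\ge1). \tag{3}$$
Both $\mathbf S$ and $\xi$ are bounded, so we may sum the exponential series. For $\theta\ge0$ this yields
$$\mathbb E\operatorname{tr}e^{\theta\mathbf S}\le n\,\mathbb Ee^{\theta\xi}=n(1-p+pe^\theta)^m\le n\exp\big(mp(e^\theta-1)\big). \tag{4}$$
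The matrices $\mathbf I-\mathbf X_i$ satisfy the hypotheses of the lemma with $1-p$ in place of $p$. For $\theta<0$, the same argument therefore gives $\mathbb E\operatorname{tr}e^{-\theta(m\mathbf I-\mathbf S)}\le n\,\mathbb Ee^{-\theta(m-\xi)}$. Multiplying by $e^{\theta m}$ shows that (4) holds for every real $\theta$.

Let $\alpha=\sqrt{mp}$ and assume $t>0$, the case $t=0$ being trivial. For the upper tail, set $\beta=\alpha+t$ and consider the event $\lambda_{\max}(\mathbf S)>\beta^2$. For the lower tail, set $\beta=\alpha-t$ and consider $\lambda_{\min}(\mathbf S)<\beta^2$. Here we may assume $\beta>0$, since otherwise the claimed lower bound is automatic.

In both cases take $\theta=2\ln(\beta/\alpha)$. This has the sign of $\beta-\alpha$, so the event implies $\operatorname{tr}e^{\theta\mathbf S}\ge e^{\theta\beta^2}$. By Markov's inequality, (4), and $\ln(\beta/\alpha)\ge1-\alpha/\beta$, its probability is at most
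$$n\exp\big(\beta^2-\alpha^2-2\beta^2\ln(\beta/\alpha)\big)\le n\exp\big(-(\beta-\alpha)^2\big)=ne^{-t^2}.$$
Since $\mathbf A^{\mathsf T}\mathbf A=\mathbf S/\alpha^2$ and $1/\alpha=\sqrt{d/m}$, a union bound over the two tails finishes the proof. □

**Optimality of the Exponent.** Let $n=1$ and $d>1$, and let each $Z_i$ equal $\sqrt d$ with probability $1/d$ and $0$ otherwise. Then $\mathbf A=\mathbf 0$ with probability $(1-1/d)^m$. Letting $t\uparrow\sqrt{m/d}$, a failure bound $2ne^{-ct^2}$ forces $(1-1/d)^m\le2e^{-cm/d}$. Taking $m\to\infty$ gives $c\le-d\ln(1-1/d)$, and then $d\to\infty$ gives $c\le1$.

## 5 SAMPLING GENERALIZED BAGS

This section follows the construction of Saket et al. (2022), written in matrix form. Draw $B_1,\dots,B_k$ independently from bag distributions $D_1,\dots,D_k$. Draw $\mathbf w$ independently of the bags, from a *weight distribution*, meaning a distribution on $\mathbb R^k$ with finite second moments.

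**Lemma 5.1.** *If $\mathbf W=\mathbb E[\mathbf w\mathbf w^{\mathsf T}]$, then $\mathbb E[\mathbf Z\mathbf Z^{\mathsf T}]=\mathbb E[\mathbf C\mathbf W\mathbf C^{\mathsf T}]$.*

*Proof.* Average $\mathbf Z\mathbf Z^{\mathsf T}=\mathbf C\mathbf w\mathbf w^{\mathsf T}\mathbf C^{\mathsf T}$ over $\mathbf w$ first. □

Isotropy is thus a linear condition on $\mathbf W$, which leads to the program
$$\mathsf{opt}=\min\big\{\operatorname{tr}\mathbf W\ :\ \mathbf W\succeq\mathbf 0,\ \ \mathbb E[\mathbf C\mathbf W\mathbf C^{\mathsf T}]=\mathbf I\big\}. \tag{5}$$
With $\mathbf Q^{(i)}_{u,v}=\Pr[u,v\in B_i]$, entry $(u,v)$ of the constraint reads
$$\sum_i\mathbf W_{i,i}\mathbf Q^{(i)}_{u,v}+\sum_{i\ne j}\mathbf W_{i,j}\mathbf Q^{(i)}_{u,u}\mathbf Q^{(j)}_{v,v}=\mathbb 1_{\{u=v\}},$$
so (5) is their SDP-I. When it is feasible the minimum is attained, because the feasible matrices with trace at most a given number form a compact set.

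Their *decomposition sampler* writes an optimizer as $\mathbf W=\sum_{j=1}^k\mathbf a_j\mathbf a_j^{\mathsf T}$ and outputs $\mathbf w=\sqrt k\,\mathbf a_j$ for a uniformly random $j\in[k]$.

### 5.1 The number of generalized bags

**Theorem 5.2.** *Some weight distribution makes $\mathbf Z$ isotropic if and only if (5) is feasible. In that case, let $\delta>0$ and use the decomposition sampler to draw*
$$m\ \ge\ \mathsf{opt}\cdot k^2n\ln(2n^4)/\delta^2$$
*independent generalized bags. With probability at least $1-n^{-3}$, both $\sigma_{\min}(\mathbf A)$ and $\sigma_{\max}(\mathbf A)$ lie in $[1-\delta,1+\delta]$, and for all $\mathbf Y,\widehat{\mathbf Y}$ simultaneously,*
$$(1-\delta)\sqrt{\mathsf L_{\mathsf{rse}}}\ \le\ \sqrt{\mathsf L_{\mathsf{bse}}}\ \le\ (1+\delta)\sqrt{\mathsf L_{\mathsf{rse}}}. \tag{6}$$

*Proof.* If $\mathbf Z$ is isotropic, then $\mathbb E[\mathbf w\mathbf w^{\mathsf T}]$ is feasible by Lemma 5.1. Conversely, if (5) is feasible, the decomposition sampler has $\mathbb E[\mathbf w\mathbf w^{\mathsf T}]=\mathbf W$, so it makes $\mathbf Z$ isotropic. It also has $\|\mathbf w\|_2^2\le k\sum_j\|\mathbf a_j\|_2^2=k\cdot\mathsf{opt}$. By Cauchy–Schwarz,
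$$\|\mathbf Z\|_2^2\le\|\mathbf C\|_F^2\,\|\mathbf w\|_2^2\le nk^2\cdot\mathsf{opt}=:d .$$
Apply Theorem 4.2 with $t^2=\ln(2n^4)$. Then $t\sqrt{d/m}\le\delta$ and $2ne^{-t^2}=n^{-3}$. Lemma 4.1 gives (6). □

Because (6) holds for all predictions at once, it applies to a predictor trained on the sample. In particular, for $\delta<1$, a minimizer of $\mathsf L_{\mathsf{bse}}$ over any model class has instance-level loss at most $\big(\frac{1+\delta}{1-\delta}\big)^2$ times that of every member of the class.

### 5.2 Dependent bags, multisets and Gaussian weights

Independence among $B_1,\dots,B_k$ was used only to write (5) in terms of the matrices $\mathbf Q^{(i)}$. Theorem 5.2 therefore holds for any joint distribution of the $k$ bags. For multisets, let $\mathbf C$ record multiplicities. If $\|\mathbf C\|_F^2\le s$ almost surely, the same proof applies with $ks$ in place of $k^2n$.

Gaussian weights $\mathbf w\sim N(\mathbf 0,\mathbf W)$ also give isotropy, by Lemma 5.1. As in Saket et al. (2022), the sample bound is stated for the decomposition sampler.

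## 6 CONCLUSION

We have proved the loss guarantee for generalized bags at full strength, including the singular value theorem on which it depends. Noncommutativity enters only in Lemma 4.3, where two averaging projections per sample bound each matrix monomial by its Bernoulli counterpart. Both tails then follow from the binomial moment generating function.
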